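# Generalized Partially Linear Single-Index Models With Rough Components: Root-n Inference Off a Set of Directions of Length Zero

Claude

*Autonomous unpublished manuscript*

In a generalized partially linear single-index model, a known link function of the mean of $Y$ equals $\eta_0(\alpha_0^TX)+\beta_0^TZ$. We ask how much smoothness is needed to estimate $(\alpha_0,\beta_0)$ at the parametric rate. We assume that $X$ has fixed dimension at least two, that $Z$ takes finitely many values, and that $Y$ has exponential tails. The design density is unknown and may be nowhere continuous, but lies between known positive bounds on a known convex set.

For the identity and logarithmic links, no smoothness is needed. One estimator is root-$n$ consistent and asymptotically normal at every bounded, measurable, nonconstant $\eta_0$, provided that $\alpha_0$ avoids a design-dependent set of one-dimensional Hausdorff measure zero. It has the classical efficient covariance whenever $\eta_0$ has a square integrable derivative. In the normal model, the condition on the exceptional set is exact: root-$n$ estimation is possible for $\nu$-almost every direction under every such design if and only if $\nu$ vanishes on sets of length zero. For other smooth links, the positive result holds if $\eta_0$ is Hölder continuous of a known order above $1/4$. For logistic and probit regression, $1/4$ cannot be lowered. All limits are taken at a fixed distribution.

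KEY WORDS: Collapsibility; Hausdorff Measure; Local Polynomial Regression; Projection Pursuit; Quasilikelihood; Radon Transform; Semiparametric Efficiency.

## 1 INTRODUCTION

### 1.1 Motivation

Carroll, Fan, Gijbels & Wand (1995, 1997) analyzed heart disease in the Framingham study with a logistic model. Smoking status $Z$ entered linearly, and three continuous risk factors $X$ entered through an unknown function of one index. Leaving that function unspecified protects inference about smoking against a wrong guess at its shape. The protection is partial, since their theory asks for two derivatives of the function and of the design density.

When $X$ is scalar, some such assumption is unavoidable. Ritov & Bickel (1990) showed that without smoothness the coefficient in a partially linear model cannot be estimated at rate $n^{-1/2}$, even though its information is positive. Fine oscillations of the unknown function can line up with oscillations of the design and imitate an effect of $Z$.

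An unknown index in several dimensions would seem to make matters worse. In fact it removes the obstruction almost entirely, because a bounded density can oscillate strongly in only a few directions. The purpose of this article is to determine how few, and to construct an estimator that works in all the others.

### 1.2 The Models

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in\mathbb R^p$ and $Z$ belongs to a finite set $\mathcal Z\subset\mathbb R^q$. With $\mu_z(x)=E(Y|X=x,Z=z)$, the model is

$$g\{\mu_z(x)\}=\eta_0(\alpha_0^Tx)+\beta_0^Tz,\qquad |\alpha_0|=1,\qquad \operatorname{var}(Y|X,Z)=\sigma^2V\{\mu_Z(X)\}. \tag{1}$$

The functions $g$ and $V$ are known, and the means lie in a known compact interval $I$. The *design* is the family of densities defined by $P(X\in dx,Z=z)=f_z(x)dx$. We assume only that, for a known bounded open convex set $D$ and a known $C_0$,

$$C_0^{-1}\le f_z\le C_0\ \text{ on } D,\qquad f_z=0\ \text{ off } D. \tag{2}$$

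Put $G=g^{-1}$. Call the link *collapsible* if $G''/G'$ is constant on $g(I)$. Up to affine changes, these are the identity and logarithmic links, whose special behavior under omitted covariates was found by Gail, Wieand & Piantadosi (1984).

A set of unit vectors has *length zero* if it can be covered by countably many balls whose radii have an arbitrarily small sum. For $p=2$ this is an ordinary null set of the circle. For larger $p$ it is a much stronger restriction.

Under (2) and the regularity conditions of Section 7.1, and for nonconstant $\eta_0$, we reach four conclusions.

(a) For $p\ge2$ and a collapsible link, root-$n$ normal estimation is possible for every measurable $\eta_0$, off a set of directions of length zero.

(b) In the normal model, "length zero" cannot be strengthened, whatever the dimension.

(c) For any other smooth link, (a) holds if $\eta_0$ is Hölder continuous of a known order $s>1/4$.

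(d) For binary responses and any link that is not collapsible, root-$n$ estimation fails for $s<1/4$, even with the design and the index known.

Earlier efficiency results for single-index and partially linear single-index models include those of Härdle, Hall & Ichimura (1993), Liang, Liu, Li & Tsai (2010), Wang, Xue, Zhu & Chong (2010), Cui, Härdle & Zhu (2011), Kuchibhotla & Patra (2020) and Xu, Jia, Chen & Chen (2026). They assume a differentiable $\eta_0$ and regularity of the design. Kuchibhotla, Patra & Sen (2023) exploit convexity of $\eta_0$. Methods that ask little of $\eta_0$ rely instead on symmetry of the design (Li & Duan, 1989; Eftekhari, Banerjee & Ritov, 2021).

For partially linear models, higher order influence functions trade smoothness of the regression against smoothness of $E(Z|X)$, and lower bounds show that some smoothness must remain (Robins, Li, Tchetgen & van der Vaart, 2008; Robins, Tchetgen Tchetgen, Li & van der Vaart, 2009). Gu, Yin, Cai & Fan (2026) leave $E(Z|X)$ unrestricted, but their rate contains the approximation error of the regression, which can decay arbitrarily slowly here. The exponent $1/4$ is familiar from integral functionals of a density (Birgé & Massart, 1995).

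Our construction borrows several ideas. That most projections of a function are smoother than the function is the basis of the projection theorems of Falconer (1982) and Peres & Schlag (2000). Iteratively flattened windows are due to Hristache, Juditsky & Spokoiny (2001). The search over directions is a form of projection pursuit (Friedman & Stuetzle, 1981). The difficulty is that these tools must work with no margin: off a set of length zero, projection is guaranteed to gain only half a derivative, and half a derivative is what root-$n$ estimation uses up.

### 1.3 Outline

Section 2 defines the estimator. Section 3 treats the nonparametric part, and Section 4 gives the main theorem and the two converses. Standard errors are considered in Section 5 and limitations in Section 6. The appendix (Section 7) contains the conditions and proofs.

## 2 THE ESTIMATOR

### 2.1 Preliminaries

Let $p\ge2$ and put
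$$\tau=1/\{32p(p+1)\},\qquad \epsilon=\tau/100,\qquad m=\lceil2/\epsilon\rceil.$$

Let $n'$ be the largest of the numbers $\exp(\sqrt j)$, $j=1,2,\dots$, not exceeding $n-n/\sqrt{\log n}$. Draw from the data a main sample and $3m+1$ pilot samples, all disjoint. Their sizes are independent Poisson variables, with mean $n'$ for the main sample and $n'/\log n'$ for each pilot. The data suffice with probability tending to one, and $n'/n\to1$.

In this section and in the proofs of Theorems 1 and 2 we write $n$ for $n'$, and $N$ for the mean size of the sample in use. Smoothing is done separately for each value $z$ of $Z$. Whenever a quantity is undefined, the estimator takes an arbitrary value.

The algorithm selects an integer $\ell$ that grows slowly. Put $b=1/\ell$ and
$$D_t=\{x:\operatorname{dist}(x,D^c)>t\},\qquad \zeta_r(x)=\min[1,\{\ell\operatorname{dist}(x,D^c)-r\}_+].$$
Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to 0 below $1/8$ and to 1 above $1/4$. If $a^TD=(u_-,u_+)$, let $\vartheta_a(u)=\vartheta\{\ell(u-u_-)\}\vartheta\{\ell(u_+-u)\}$. For each $\delta$, fix a maximal $\delta/2$-separated set $\mathcal A_\delta$ of unit vectors.

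Let $\Phi$ be an even function such that $\int\Phi(u)e^{itu}du$ is smooth, equals 1 for $|t|\le1$, and vanishes for $|t|\ge2$. Put $\Phi_k(u)=k\Phi(ku)$ and $\Lambda_k=\Phi_k-\Phi_{k/2}$. The index $k$ ranges over $2,4,8,\dots$, and $\Lambda_k$ passes only frequencies $k/2\le|t|\le2k$. For responses $\tilde Y_i$, we measure the energy at frequency $k$ in direction $e$ by
$$\hat J_k(e)^2=\Big|N^{-2}\sum_{i\ne i'}\tilde Y_i\tilde Y_{i'}(\Lambda_k*\Lambda_k)\{e^T(X_i-X_{i'})\}\Big|.$$

### 2.2 Local Polynomials on Thin Windows

Suppose that a unit vector $a$ is believed to lie within $\delta$ of $\alpha_0$. Put
$$M=n^{1/(8p)}\ \text{ if }\delta\ge n^{-3/4},\qquad M=\ell^2\ \text{ otherwise},\qquad h=\delta/M.$$
Let $A_j$ multiply $a$ by $2^jh$ and multiply vectors orthogonal to $a$ by $1/M$. Write $L=N\det A_0=N\delta/M^p$.

Let $K$ be a smooth radial probability density supported in the unit ball $\mathbb B$, and let $K_b(x)=b^{-p}K(x/b)$. Let $\pi(v)$ be the vector of monomials of degree at most $m$, and put $\Gamma=\int K\pi\pi^T$. With $v_{ij}=A_j^{-1}(X_i-y)$, define
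$$\Sigma_j(y)=\frac1{2^jL}\sum_iK(v_{ij})\pi(v_{ij})\pi(v_{ij})^T,\qquad T_j(y)=\frac1{2^jL}\sum_iK(v_{ij})\pi(v_{ij})Y_i.$$

A window may contain very few points, so we thicken it until the fit is stable. Fix a smooth $[0,1]$-valued function $\chi$ with compact support in the positive definite matrices, equal to 1 on a neighborhood of $\{\Sigma:C_0^{-1}\Gamma\le\Sigma\le C_0\Gamma\}$. Let $j^*$ be the least $j$ with $2^j\ge\log^2n$, and put
$$\hat\mu_z(y)=\sum_{j=0}^{j^*}\omega_j\,\pi(0)^T\Sigma_j^{-1}T_j,\qquad \omega_j=\chi(\Sigma_j)\prod_{i<j}\{1-\chi(\Sigma_i)\}. \tag{3}$$

This estimate is very noisy. We use its average $\hat\mu_{b,z}=K_b*(\zeta_1\hat\mu_z)$, which estimates $\mu_{b,z}=K_b*(\zeta_1\mu_z)$. The averaging is with respect to Lebesgue measure, so on $D_{3b}$ the target is still a function of $\alpha_0^Tx$.

Let $\tilde a$ be the leading unit eigenvector of $\sum_z\int_{D_{3b}}\nabla\hat\mu_{b,z}\nabla\hat\mu_{b,z}^T$, signed so that $a^T\tilde a\ge0$.

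### 2.3 Details of the Algorithm

We first take a collapsible link. Every pass through Steps 0–2 uses a new pilot sample for each step.

STEP 0: With $\tilde Y=Y$, let $\hat J$ be the maximum of $\hat J_k(e)$ over $z$, unit vectors $e$, and $n^{1/2}\le k\le n^{3/2}$. Put $\ell=\max\{2,\lfloor-\log(\hat J+1/n)\rfloor\}$. Start from $\delta=2$ and any $a\in\mathcal A_2$.

STEP 1: Take $\tilde Y=\vartheta_a(a^TX)Y$ and $r_k=n^\epsilon\delta^{1/2}+k^{1/4}n^{-1/2}$. Look for a value $z$ and a frequency $k\in[n^{-2\epsilon}/\delta,n^2]$ with
$$\max_{|e-a|\le\delta}\hat J_k(e)\ge n^{8\epsilon}r_k. \tag{4}$$
If there is such a pair, let $a'$ be the maximizer for the first one and go to Step 3.

STEP 2: If $\delta\le n^{-1/2+\tau/4}$, go to Step 4. Otherwise compute $\tilde a$ and put $a'=\tilde a$.

STEP 3: Replace $\delta$ by $n^{-\epsilon}\delta$, and then $a$ by the point of $\mathcal A_\delta$ nearest to $a'$. If $\delta>\ell^{2p+1}/n$, return to Step 1. Otherwise reset $\delta=\ell^{2p+1}/n$ and go to Step 4.

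STEP 4: From the main sample compute $\tilde a$, $\hat\Theta_z=g(\hat\mu_{b,z})$ and
$$\hat w_z(x)=\frac{\zeta_4(x)\,n^{-1}\sum_{i:Z_i=z}K_b(x-X_i)}{g'\{\hat\mu_{b,z}(x)\}^2V\{\hat\mu_{b,z}(x)\}}.$$
Minimize
$$\sum_z\int\big[\hat\Theta_z(x)-\psi(\tilde a^Tx)-\{\tilde a^T\nabla\hat\Theta_z(x)\}d^Tx-\beta^Tz\big]^2\hat w_z(x)\,dx \tag{5}$$
over measurable $\psi$, vectors $d\perp\tilde a$, and $\beta$. Report $\hat\beta$ and $\hat\alpha=(\tilde a+\hat d)/|\tilde a+\hat d|$.

Steps 1 and 2 complement each other. If $\eta_0$ has enough high frequency energy to bias (3), then Step 1 uses that energy to improve the direction. If it has not, then Step 2 improves the direction.

### 2.4 Links That Are Not Collapsible

Suppose that $\eta_0$ is Hölder continuous of order $s\in(1/4,1]$. Put $s_*=(4s-1)/(4s+1)$, take $\epsilon=\min(\tau,s_*)/100$, and make two changes.

First, when Step 1 is entered with $\delta\le n^{-1/3}$, use $\tilde Y=\vartheta_a(a^TX)\{Y-\tilde\lambda_z(a^TX)\}$ and multiply the first term of $r_k$ by $n^{-1/40}$. Here $\tilde\lambda_z$ is the Nadaraya–Watson regression of $Y$ on $a^TX$ in a further pilot sample, with bandwidth $n^{-1/10}$ and a smooth, compactly supported density as kernel.

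Second, apply $g$ before averaging, with a generalized jackknife (Schucany, Gray & Owen, 1971). For each $j\le m$, assign the main observations independently and uniformly to $j$ groups. Let $\hat\mu_z^{(j,l)}$ be (3) for group $l$, with $N=n/j$. In Step 4 use
$$\hat\Theta_z=K_b*(\zeta_1\hat g_z),\qquad \hat g_z=\sum_{j=1}^m(-1)^{j-1}\binom mj\frac1j\sum_{l=1}^jg(\hat\mu_z^{(j,l)}). \tag{6}$$

## 3 DISTRIBUTION THEORY: NONPARAMETRIC PART

Let $c_g=G''/G'$ for the algorithm of Section 2.3, and $c_g=0$ for that of Section 2.4. On $D_{3b}$, the target of $\hat\Theta_z$ is
$$\Theta_z(x)=\eta_b(\alpha_0^Tx)+\beta_0^Tz.$$
Here $\eta_b(\alpha_0^T\cdot)$ equals $K_b*\eta_0(\alpha_0^T\cdot)$ if $c_g=0$, and $c_g^{-1}\log[K_b*\exp\{c_g\eta_0(\alpha_0^T\cdot)\}]$ otherwise. Averaging thus smooths $\eta_0$ and leaves the parameters unchanged. Write $\mu_i=\mu_{Z_i}(X_i)$.

**Theorem 1:** Let $p\ge2$ and assume Conditions 1 and 2 of the appendix. There is a set $\mathcal E$ of length zero, determined by the design and the tuning constants, such that the following hold whenever $\alpha_0\notin\mathcal E$.

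(i) We have $b\to0$ in probability. For every $c>0$, the differences $\hat\mu_{b,z}-\mu_{b,z}$ and $\hat\Theta_z-\Theta_z$, and their gradients, are $o_P(n^{-1/2+c})$ uniformly on $D_{3b}$.

(ii) If nonrandom functions $\varphi_b$ vanish off $D_{3b}$ and converge in $L^2$ to $\varphi$ as $b\to0$, then
$$\int\varphi_b(\hat\Theta_z-\Theta_z)=\frac1n\sum_{i:Z_i=z}\frac{\varphi(X_i)g'(\mu_i)}{f_z(X_i)}(Y_i-\mu_i)+o_P(n^{-1/2}). \tag{7}$$

**Remark 1:** The right side of (7) involves $1/f_z$, although (2) guarantees no rate for estimating $f_z$. Roughly, a window of thickness $1/n$ leaves a bias equal to the variation of $\eta_0$ at that scale times the variation of the projected design. The first factor is $o(1)$, and off $\mathcal E$ the second is $O(n^{-1/2})$. Step 0 measures the first factor, so that $\ell$ can grow slowly enough to keep the product negligible.

## 4 DISTRIBUTION THEORY: PARAMETRIC PARTS

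### 4.1 The Limit Distribution

The usual information matrix involves $\eta_0'$, so we first extend its definition. Put $U=\alpha_0^TX$ and $\rho=1/\{g'(\mu)^2V(\mu)\}$. Let $\mathcal S$ be the subspace of vectors $\theta=(d,\beta)\in\alpha_0^\perp\times\mathbb R^q$ for which some function
$$\eta_0'(U)\,d^TX+\beta^TZ-\psi(U) \tag{8}$$
is square integrable. If $\eta_0$ has no locally square integrable weak derivative on the open interval $\alpha_0^TD$, only $d=0$ is allowed.

Define the $\mathcal S$-valued vector $S=S(X,Z)$ by letting $\theta^TS$ be the function (8) with the smallest $\rho$-weighted second moment. Put $Q=E(\rho SS^T)$, and let $Q^-$ be its Moore–Penrose inverse.

**Theorem 2:** Let $p\ge2$ and assume Conditions 1 and 2. Thus either the link is collapsible and $\eta_0$ is merely measurable, or $\eta_0$ is Hölder continuous of known order $s>1/4$. If $\alpha_0\notin\mathcal E$, and $\hat\alpha$ is signed so that $\hat\alpha^T\alpha_0\ge0$, then
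$$n^{1/2}\begin{pmatrix}\hat\alpha-\alpha_0\\ \hat\beta-\beta_0\end{pmatrix}=Q^-n^{-1/2}\sum_{i=1}^n\frac{S(X_i,Z_i)(Y_i-\mu_i)}{g'(\mu_i)V(\mu_i)}+o_P(1)\ \xrightarrow{D}\ \text{Normal}(0,\sigma^2Q^-). \tag{9}$$

**Remark 2:** If $\eta_0'$ is square integrable, then $\sigma^2Q^-$ is the covariance in Theorem 5 of Carroll, et al. (1995). This is the semiparametric information bound in the exponential family model (Carroll, et al., 1997).

If $\eta_0$ has no locally square integrable derivative, for instance because it jumps, then $\hat\alpha-\alpha_0=o_P(n^{-1/2})$, and $\hat\beta$ attains the bound for the model with $\alpha_0$ known. The estimator is not told which case holds. In the remaining case, where square integrability fails only at the ends of the range of $U$, (9) holds but we make no claim of optimality.

**Remark 3:** One set $\mathcal E$ serves for all $\eta_0$, $\beta_0$ and response distributions. It is null in the unit sphere of every subspace of dimension at least two. The theorem therefore covers almost every index with a prescribed pattern of zeros and at least two nonzero components.

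**Remark 4:** Without $Z$, the link can be absorbed into $\eta_0$. The pure single-index model therefore needs no smoothness for any link.

### 4.2 The Exceptional Directions

**Theorem 3:** Let $p\ge1$ and $\mathcal Z=\{0,1\}$, and let $Y$ be conditionally normal with identity link and unit variance. Let $\nu$ be a Borel probability measure concentrated on a set of unit vectors of length zero. For every sequence of estimators $\hat\beta_n$, there are a design with $1/4\le f_z\operatorname{vol}(D)\le1$ on $D$, and a set of directions of $\nu$-measure at least $1/4$, with the following property. For each $\alpha_0$ in that set there are $\beta_0$ and a nonconstant $\eta_0$, with $|\mu_z|\le2$, at which $n^{1/2}(\hat\beta_n-\beta_0)$ is not bounded in probability.

**Remark 5:** Take $C_0$ and $I$ large enough to include these models, and let $\nu$ be any finite Borel measure on the sphere. Consider estimators of $\beta_0$ that, under every design, are root-$n$ consistent for $\nu$-almost every $\alpha_0$ at all $(\eta_0,\beta_0)$ allowed by Condition 1. By Theorems 2 and 3, such an estimator exists *if and only if $\nu$ vanishes on sets of length zero*. For $p=1$ the whole sphere has length zero, and we recover the failure of root-$n$ estimation found by Ritov & Bickel (1990).

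### 4.3 The Role of the Link

**Theorem 4:** Let $Y$ be binary and $I\subset(0,1)$. Let $g$ satisfy Condition 1 and not be collapsible. Let $X$ be uniform on $D$, and let $Z$ be an independent Bernoulli$(1/2)$ variable. Fix any $\alpha_0$ and any $s\in(0,1/4)$. For every sequence of estimators, there are $\beta_0$ and a nonconstant $\eta_0$, Hölder continuous of order $s$, at which $n^{1/2}(\hat\beta_n-\beta_0)$ is not bounded in probability.

**Remark 6:** For binary responses, then, the collapsible links are precisely those that need no smoothness. A risk difference or relative risk can be estimated at the root-$n$ rate under assumptions that do not suffice for an odds ratio.

## 5 INFERENCE AND STANDARD ERRORS

Let $\hat Q$ be the matrix of the quadratic form in $(d,\beta)\in\tilde a^\perp\times\mathbb R^q$ obtained from (5) by minimizing over $\psi$. The proof of Theorem 2 shows that $\hat Q^-\to Q^-$ in probability.

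Let $\hat\sigma^2$ be the average of $(Y-\hat\mu_b)^2/V(\hat\mu_b)$ over the main observations with $X\in D_{3b}$. It is consistent by Theorem 1(i) and the $L^2$ convergence of $\mu_{b,z}$ to $\mu_z$.

The $\beta$ block of $Q^-$ is always positive definite. Wald regions for $\beta_0$ based on $\hat\sigma^2\hat Q^-/n$ are therefore asymptotically valid at every distribution covered by Theorem 2.

## 6 DISCUSSION

The estimator is designed to show what is possible, and its constants are not meant for practical sample sizes. We have not shown that the algorithms of Carroll, et al. share its properties. Convergence in Theorem 2 is not claimed to be uniform. Theorems 3 and 4 also concern fixed distributions, so they are converses in the same sense.

Three questions remain open here: continuous $Z$, the boundary case $s=1/4$, and the exact size of the exceptional set when $\eta_0$ is Hölder continuous.

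## 7 APPENDIX

### 7.1 Conditions and Notation

**Condition 1:**

(i) Model (1) and the bounds (2) hold, and the finite set $\mathcal Z$ has affine hull $\mathbb R^q$.

(ii) The Borel function $\eta_0$ is not almost everywhere constant on $\alpha_0^TD$, and the means lie in $I$.

(iii) On an open interval containing $I$, $g$ is infinitely differentiable with $g'\ne0$, and $V$ is positive and continuously differentiable.

(iv) We have $\sigma^2>0$, and $E\{\exp(|Y|/C_1)|X,Z\}\le C_1$ for some $C_1$.

**Condition 2:** Either

(a) the link is collapsible and the algorithm of Section 2.3 is used; or

(b) $\eta_0$ is Hölder continuous of order $s\in(1/4,1]$ and the algorithm of Section 2.4 is used with that $s$.

In computing the estimator, $g$ is modified away from $I$ to be smooth and compactly supported on $\mathbb R$.

Write $\alpha=\alpha_0$, and drop the subscript $z$ when it is fixed. The $L^2$ norm is $\|\cdot\|$ and the unitary Fourier transform is $\mathcal F$. Positive constants $C,c$ may depend on the model, but not on $n,\ell,a,\delta,k$ or $j$.

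We write $A\prec B$, or $A=O_\prec(B)$, if for every $c>0$ we have $|A|\le n^cB$ with probability tending to one. Since $\ell\le\log n$, we have $\ell^C\prec1$. Each step uses a new sample, so we condition on the results of earlier steps.

Write $\mu(x)=\lambda^0(\alpha^Tx)$ and put
$$\lambda=\vartheta_\alpha\lambda^0,\qquad \lambda_k=\Lambda_k*\lambda,\qquad \gamma_k=\|\lambda_k\|.$$
Then $\mu(x)=\lambda(\alpha^Tx)$ on $D_{b/4}$. Let $\Delta_yF=F(\cdot+y)-F$, and let $\mathcal R_eF(u)$ be the integral of $F$ over the hyperplane $e^Tx=u$.

We use three facts about a Poisson process $\Pi$ with finite intensity measure $\Upsilon$ (Last & Penrose, 2017, Chapters 4, 18 and 19). Put $\partial_x^+\Xi=\Xi(\Pi\cup\{x\})-\Xi(\Pi)$.

- The Mecke formula: $E\sum_{x\in\Pi}\Xi(x,\Pi)=\int E\,\Xi(x,\Pi\cup\{x\})\,d\Upsilon$.
- The Poincaré inequality: $\operatorname{var}\Xi\le\int E(\partial_x^+\Xi)^2d\Upsilon$.
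- The perturbation formula: for bounded $\Xi$ and $\Upsilon_t=(1-t)\Upsilon_0+t\Upsilon_1$, we have $E_1\Xi-E_0\Xi=\int_0^1\int E_t\partial_x^+\Xi\,d(\Upsilon_1-\Upsilon_0)\,dt$.

### 7.2 Regular Directions

For a unit vector $e$, let $\xi_\perp$ and $\nabla_\perp$ denote components orthogonal to $e$. Define
$$\mathcal C(e,r)=\sum_z\int_{|\xi_\perp|\le r|\xi|}|\mathcal Ff_z|^2,\qquad \Omega(e,r)=\sum_z\int\min(1,r|\xi|/|\xi_\perp|)^2|\mathcal Ff_z|^2.$$
Call $e$ *regular* if $\sup_r\mathcal C(e,r)/r<\infty$. For any $M\ge1$, put
$$\|F\|_{e,M}^2=\int|\mathcal FF|^2(1+|\xi_\perp|^2/M^2)^{-1}.$$
This norm is dual to $(\|T\|^2+M^{-2}\|\nabla_\perp T\|^2)^{1/2}$.

**Lemma A.1:**

(i) The directions that are not regular have length zero.

(ii) If $\alpha$ is regular, then $\Omega(e,r)\le C(r+|e-\alpha|)$.

(iii) We have $\|\Delta_{te}f\|_{e,M}^2\le4\Omega(e,M|t|)$.

(iv) If $|w|+M^{-1}|\nabla_\perp w|\le1$, then $\|wF\|_{e,M}\le C\|F\|_{e,M}$. If $F$ is supported in a fixed ball, then $\|\mathcal R_eF\|\le C\|F\|_{e,M}$. Either $w$ or $F$ may take values in a Hilbert space.

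**Proof:** The function $\mathcal C(e,r)$ is the mass that a finite measure gives to a ball of radius $r$ in projective space. By the Vitali covering lemma, the set where $\sup_r\mathcal C(e,r)/r>A$ is covered by balls of total radius at most $C/A$. This gives (i).

For (ii), use $\Omega(e,r)\le\sum_{j\ge0}4^{1-j}\mathcal C(e,2^jr)$ and $\mathcal C(e,r)\le\mathcal C(\alpha,r+|e-\alpha|)$. Part (iii) follows from $|\exp(it\xi^Te)-1|\le\min(2,|t||\xi|)$.

Part (iv) follows by duality. For its second assertion, test against $\psi(e^Tx)$ times a fixed smooth cutoff. ∎

### 7.3 The Search Over Directions

Let $J_k(e)=\|\Lambda_k*\mathcal R_eF\|$, where $F(x)=E(\tilde Y|X=x,Z=z)f(x)$.

**Lemma A.2:** Uniformly in $e$ and $k\le n^2$,
$$\hat J_k(e)^2-J_k(e)^2\prec n^{-1/2}J_k(e)+k^{1/2}/n.$$
In Step 0, $\ell\to\infty$ in probability, and with probability tending to one
$$J_k(\alpha)\le2e^{-\ell}+n^{-1/9}\qquad(n^{1/2}\le k\le n^{3/2}). \tag{10}$$

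**Proof:** Truncating the responses at $\log^2n$ has an effect smaller than any power of $n^{-1}$. Condition on the sample size, which is $N\{1+O_\prec(n^{-1/2})\}$. The kernel of the U-statistic has mean $J_k(e)^2$, and we apply Hoeffding's decomposition.

The linear part involves $\Lambda_k*\Lambda_k*\mathcal R_eF$, which is bounded and has norm at most $CJ_k(e)$. By Bernstein's inequality, this part is $O_\prec\{n^{-1/2}J_k(e)+1/n\}$.

For a bounded degenerate kernel $H$ of $n$ independent, identically distributed variables and $x\ge1$, the inequality of Giné, Latała & Zinn (2000) implies
$$\Big|\sum_{i\ne i'}H\Big|\le Cx^2\{n\|H\|_2+n^{1/2}\sup_w\|H(w,\cdot)\|_2+\|H\|_\infty\}$$
with probability at least $1-Ce^{-x}$. Here the three norms are $O_\prec(k^{1/2})$, $O_\prec(k^{1/2})$ and $O_\prec(k)$. The degenerate part is therefore $O_\prec(k^{1/2}/n)$. All terms have polynomially bounded Lipschitz constants in $e$, so a union bound over a polynomial net gives uniformity.

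In Step 0, Cauchy–Schwarz on hyperplanes gives $J_k(e)^2\le C\int_{|\xi|\ge k/2}|\mathcal F(\mu f)|^2$. This tends to zero uniformly in $e$, and the remaining assertions follow. ∎

**Lemma A.3:** Let $\alpha$ be regular, $\delta\le1/2$ and $|e-\alpha|\le2\delta$. Let $F(x)=\lambda(\alpha^Tx)f(x)$, where $\lambda$ may be any function with $|\lambda|\le B$ that vanishes wherever $\vartheta_\alpha$ does. Put $\varrho=B(\delta+1/k)^{1/2}$. Then
$$J_k(e)\le C(\gamma_k+\varrho),\qquad \gamma_k\le\ell^C\{J_k(\alpha)+Bk^{-1/2}\}, \tag{11}$$
$$J_k(e)^2\le J_k(\alpha)^2-\ell^{-C}\min(1,k|e-\alpha|)^2\gamma_k^2+\ell^C\varrho(\gamma_k+\varrho). \tag{12}$$

**Proof:** Write $f_e=\mathcal R_ef$. Lemma A.1 gives $\|\Delta_tf_\alpha\|\le C|t|^{1/2}$. Since $\mathcal R_\alpha F=\lambda f_\alpha$, it follows that
$$\big|J_k(\alpha)-\|\lambda_kf_\alpha\|\big|\le B\int|\Lambda_k(t)|\,\|\Delta_tf_\alpha\|\,dt\le CBk^{-1/2}. \tag{13}$$

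By convexity, every hyperplane $\alpha^Tx=u$ with $u$ within $b/16$ of the support of $\lambda$ meets $D_{cb}$ in a set of measure at least $\ell^{-C}$, for a small fixed $c<1/32$. The part of $\lambda_k$ lying farther than $b/32$ from that support has norm at most $CB\ell/k$. Together with (13), these facts give the second part of (11).

Next, take $\psi$ of unit norm, with spectrum in $[-2k,2k]$, such that $J_k(e)=\int(\Lambda_k*\psi)(e^Tx)F(x)dx$. Because $e^T\alpha=1-O(\delta^2)$ and $\|\psi'\|\le2k$,
$$J_k(e)=\int\Lambda_k(t)\int\psi(e^Tx)\lambda(\alpha^Tx-t)f(x-t\alpha)\,dx\,dt+O(B\delta^2).$$

We replace $f(x-t\alpha)$ by $f(x)$. On a fixed ball, the gradient of $\psi(e^Tx)\lambda(\alpha^Tx-t)$ orthogonal to $\alpha$ has norm at most $CBk\delta$. By duality and Lemma A.1, with $1+k\delta$ in place of $M$, the inner integral changes by at most $CB\{(1+k\delta)|t|\}^{1/2}$. For $|t|>1$ this bound is trivial. Hence
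$$J_k(e)\le\|\mathcal R_e\{\lambda_k(\alpha^T\cdot)f\}\|+C\varrho, \tag{14}$$
which gives the first part of (11).

The square of the norm in (14) equals
$$\int\lambda_k^2(\alpha^Tx)f(x)f_e(e^Tx)\,dx-\frac12\int\!\!\int_{y\perp e}\{\Delta_{\alpha^Ty}\lambda_k(\alpha^Tx)\}^2f(x)f(x+y)\,dy\,dx. \tag{15}$$
For the first term we claim that
$$\|f_e(e^T\cdot)-f_\alpha(\alpha^T\cdot)\|_{L^2(D)}\le C\delta^{1/2}. \tag{16}$$

For every $e'$ on the arc from $\alpha$ to $e$, Lemma A.1 shows that a shift by $t$ changes $\mathcal R_{e'}f$ and $\mathcal R_{e'}(xf)$ by at most $C(|t|+\delta)^{1/2}$ in norm. Convolving $f_e$ and $f_\alpha$ with $\Phi_{1/\delta}$ thus changes each by $O(\delta^{1/2})$. The derivative of $(\Phi_{1/\delta}*f_{e'})(e'^Tx)$ along the arc is a component of
$$\{x\,\Phi_{1/\delta}'*\mathcal R_{e'}f-\Phi_{1/\delta}'*\mathcal R_{e'}(xf)\}(e'^Tx).$$
Since $\int\Phi'=0$, this has norm $O(\delta^{-1/2})$ on $D$. The arc has length $O(\delta)$, which proves (16). As $|\lambda_k|\le CB$, the first term of (15) is $\|\lambda_kf_\alpha\|^2+O(\varrho\gamma_k)$.

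In the double integral, keep only $x\in D_{cb}$ and $|y|\le cb$. By the two facts following (13), it is at least $\ell^{-C}$ times the average over these $y$ of $\|\Delta_{\alpha^Ty}\lambda_k\|^2$, less $\ell^CB^2/k^2$. The projection of $\alpha$ on $e^\perp$ has length at least $|e-\alpha|/2$. By Plancherel's theorem, the average is therefore at least $c\min(1,bk|e-\alpha|)^2\gamma_k^2$. Combining this with (13)–(15) gives (12). ∎

**Lemma A.4:** Suppose that $\alpha$ is regular and Step 1 is entered with $|a-\alpha|\le\delta$. With probability tending to one, the following holds. If (4) is met at $(z,k)$, then $\gamma_k\ge r_k$ and $|a'-\alpha|\prec n^{-2\epsilon}\delta$. If it is never met, then for every $z$,
$$\gamma_k\prec n^{8\epsilon}r_k\qquad\text{for all }k\ge n^{-2\epsilon}/\delta. \tag{17}$$

**Proof:** If $\delta>1/2$, then (4) is not met, by Lemma A.2, and (17) is trivial. The bound (17) is also trivial for $k>n^2$.

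In the remaining cases, replacing $\vartheta_a(a^Tx)$ by $\vartheta_\alpha(\alpha^Tx)$ changes $J_k$ by $O(\ell\delta)$, and $\varrho\le Cr_k$. If (4) is never met, Lemma A.2 and (11) give (17). If it is met, they give $n^{8\epsilon}r_k\prec\gamma_k$. Since $\hat J_k(a')\ge\hat J_k(\alpha)$, (12) then yields
$$\min(1,k|a'-\alpha|)^2\prec r_k/\gamma_k\prec n^{-8\epsilon}.$$
Hence $|a'-\alpha|\prec n^{-4\epsilon}/k\le n^{-2\epsilon}\delta$.

Now consider the modified step of Section 2.4, where $\delta\le n^{-1/3}$. Near the support of $\vartheta_\alpha$, we have $f_a\ge\ell^{-C}$. Bernstein's inequality gives there, uniformly,
$$\tilde\lambda-\lambda^0\prec n^{-s/10}+\delta^s+n^{-9/20}\le3n^{-1/40},\qquad \tilde\lambda^{(j)}\prec n^{j/10}.$$

The regression function of $\tilde Y$ is thus $\lambda^*(\alpha^Tx)+O_\prec(n^{1/10}\delta)$, where $\lambda^*=\vartheta_\alpha(\lambda^0-\tilde\lambda)$ and $n^{1/10}\delta\le n^{-1/40}\delta^{1/2}$. Apply Lemma A.3 to $\lambda^*$, with $B\prec n^{-1/40}$. The frequencies searched exceed $n^{1/4}$, so $\|\Lambda_k*(\lambda-\lambda^*)\|\le n^{-2}$. The preceding argument now applies with the modified $r_k$. ∎

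### 7.4 Bias and Variance of the Local Polynomial Fit

Whenever (3) is used in Section 2.3, $L\ge\ell$. For large $\ell$, all windows have radius at most $b/8$. Put $\varpi_j=C\exp\{-c(2^j-1)L\}$.

The $j$th term of (3) is linear in $T_j$, with a coefficient that is smooth in $(\Sigma_0,\dots,\Sigma_j)$. This coefficient and its partial derivatives are bounded. For $j\ge1$, they vanish when $\Sigma_{j-1}$ is within a fixed distance of its mean. By Bernstein's inequality, they therefore vanish outside an event of probability $\varpi_j$, even if two points are added to the sample. This uses only the bounds (2) on the window.

By the Mecke formula, for $y\in D_{b/2}$,
$$E\hat\mu(y)=\sum_j\int_{\mathbb B}\mu(y+A_jv)W_{j,v}(y)\,dv,\qquad W_{j,v}(y)=f(y+A_jv)w_{j,v}(y). \tag{18}$$
Here $w_{j,v}(y)=K(v)E\{\omega_j\pi(0)^T\Sigma_j^{-1}\pi(v)\}$, computed with the point $y+A_jv$ added, and $|w_{j,v}|\le C\varpi_j$. If $\mu$ is replaced by a polynomial $P$ of degree at most $m$, the right side of (18) equals $P(y)E\sum_j\omega_j=P(y)\{1+O(n^{-2})\}$.

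Let $\mathbb H$ be the $L^2$ Sobolev space of order $p+2$ on $\mathbb R^p$. Its norm dominates the $C^2$ norm. The $\mathbb H$-valued function $\phi(y)=\zeta_1(y)K_b(\cdot-y)$ is bounded and Lipschitz with constant $\ell^C$, and $\hat\mu_b=\int\phi\hat\mu$.

Regard $\mathbf F(y)=\{4^j\phi(y)W_{j,v}(y)\}_{j,v}$ as taking values in the Hilbert space of square integrable $\mathbb H$-valued functions of $(j,v)$, and put
$$\mathcal T_k(e)=\int_{k/2\le|t|\le2k}|\mathcal F\mathbf F(te)|^2dt.$$
Given $(n,N,\ell,a,\delta)$, the function $\mathbf F$ depends only on the design.

**Lemma A.5:** For $|e-a|\le\delta$,
$$\|\Delta_{te}\mathbf F\|_{e,M}^2\le\ell^C\{\Omega(e,M|t|)+t^2\},\qquad \mathcal T_k(e)\le\ell^C\{\Omega(e,M/k)+k^{-2}\}. \tag{19}$$

**Proof:** The value $w(y)=w_{j,v}(y)$ is the expectation of one fixed functional under the intensity $Nf(y+\cdot)$. For $y,y'\in D_{b/2}$, the perturbation formula gives
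$$w(y')-w(y)=\int\psi(x)\{f(y'+x)-f(y+x)\}\,dx, \tag{20}$$
where $\psi$ depends on $y,y'$, is smooth, and is supported in $A_j\mathbb B$.

Adding a point at $x$ changes $\Sigma_i$ by $(2^iL)^{-1}(K\pi\pi^T)(A_i^{-1}x)$. A unit vector $e'\perp e$ has $|A_i^{-1}e'|\le\delta/h+M=2M$. Therefore
$$|\psi|+M^{-1}|\nabla_\perp\psi|\le C\varpi_jN/L=C\varpi_j/\det A_0.$$

If $y'-y\perp e$, move the shift in (20) onto $\psi$. This gives $|\nabla_\perp w|\le C2^j\varpi_jM$.

If $y'=y+te$, use duality to write $\Delta_{te}f=F_0+M^{-1}\operatorname{div}_\perp F_1$, where $\|F_0\|^2+\|F_1\|^2=\|\Delta_{te}f\|_{e,M}^2$. Integration by parts and Young's inequality bound the norm of $\Delta_{te}w$, over the $y$ for which (20) applies, by $C2^j\varpi_j\|\Delta_{te}f\|_{e,M}$.

For $|t|\le b/2$, write
$$\Delta_{te}(\phi W_{j,v})=\phi w\,\Delta_{te}f(\cdot+A_jv)+f(\cdot+te+A_jv)\,\Delta_{te}(\phi w).$$
Apply Lemma A.1(iv) to the first term, and bound the second in $L^2$. Summing over $j$ and using Lemma A.1(iii) gives the first inequality, which is trivial for $|t|>b/2$. The second follows by taking $t=1/k$ and applying $\mathcal R_e$ and Plancherel's theorem. ∎

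At a regular direction, (19) gives $\mathcal T_k(\alpha)\le\ell^CM/k$. At $k=1/h$ this is of order $\delta$, which just fails to make Step 2 a contraction. The next lemma gains a power of $n$.

**Lemma A.6:** Put $R=n^\tau$. There is a symmetric set $\mathcal E$ of length zero, containing the directions that are not regular, with the following property. If $\alpha\notin\mathcal E$ and $n$ is large, then for all values the algorithm can take with $\delta\ge n^{-3/4}$ and $|a-\alpha|\le\delta$,
$$\mathcal T_k(\alpha)\le\delta/R\qquad\text{whenever }1/R\le kh\le R.$$

**Proof:** Here $M=R^{4p+4}$, $M/k\le R\delta$, and $M/R\le k\delta\le MR$. Fix $(z,N,\ell,\delta,k)$. Call $e$ *bad for* $a\in\mathcal A_\delta$ if
$$|e-a|\le\delta,\qquad \sup_r\mathcal C(e,r)/r\le\log n,\qquad \mathcal T_k(e)>\delta/R.$$

We first count the points $a$ that have a bad direction $e$. Splitting the integral $\Omega$ at $|\xi_\perp|=R^4\delta|\xi|$, we obtain from (19)
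$$\delta/R\prec\Omega(e,R\delta)+k^{-2}\le\mathcal C(e,R^4\delta)+O_\prec(\delta/R^2).$$
Thus $\mathcal C(a,2R^4\delta)\ge\delta/R^2$ for large $n$. As $a$ ranges over $\mathcal A_\delta$, these cones overlap at most $CR^{4(p-1)}$ times. There are therefore at most $CR^{4p-2}/\delta$ such points.

For one such $a$, let $e_1,\dots,e_r$ be a maximal $1/k$-separated set of bad directions. Since $\mathbf F$ is unchanged when multiplied by a fixed smooth cutoff, for every $l$,
$$|\mathcal F\mathbf F(\xi)|^2\le C_l\int|\mathcal F\mathbf F(\xi')|^2(1+|\xi-\xi'|)^{-l}d\xi'.$$
The unit neighborhoods of the sets $\{te_i:k/2\le|t|\le2k\}$ have bounded overlap. Taking $l$ large gives
$$\sum_i\mathcal T_k(e_i)\le C\int_O|\mathcal F\mathbf F|^2+n^{-2},$$
where $O$ is the $k\delta$-neighborhood of their union.

If $\delta\le1/20$, every $\xi\in O$ has $k/4\le|\xi^Te_1|\le3k$ and lies within $5k\delta\le5MR$ of the line through $e_1$. By (19), the integral is then at most $CR^2\|\Delta_{e_1/k}\mathbf F\|_{e_1,M}^2\prec R^3\delta$. If $\delta>1/20$, the same bound follows from $\|\mathbf F\|\le\ell^C$. In both cases $r\prec R^4$.

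All bad directions are thus covered by balls of total radius
$$O_\prec\{R^{4p+2}/(k\delta)\}=O_\prec(1/R).$$
There are only $O(\log^2n)$ choices of $(z,N,\ell,\delta,k)$. Since $n$ runs through the numbers $\exp(\sqrt j)$, the total radii are summable over $n$. The directions that are bad for infinitely many $n$ therefore have length zero. Add the directions that are not regular, and symmetrize. ∎

**Lemma A.7:** Let $\alpha\notin\mathcal E$ and $|a-\alpha|\le\delta$. If (17) holds, then
$$|E\hat\mu_b-\mu_b|_{\mathbb H}\prec n^{9\epsilon}\big(\delta n^{-\tau/2}+n^{-3/4}+n^{-1/2+1/64}\delta^{1/4}\big). \tag{21}$$
If instead $\delta=\ell^{2p+1}/n$, $N=n$ and (10) holds, then the left side is $o(n^{-1/2})$.

**Proof:** Let $k_1$ be the largest power of 2 not exceeding $n^{-\epsilon}/h$. Write $\lambda=\Phi_{k_1}*\lambda+\sum_{k>k_1}\lambda_k$.

The first summand has $(m+1)$st derivative $O(k_1^{m+1})$, and $|\alpha^TA_jv|\le2^{j+1}h$. By Taylor's theorem and reproduction of polynomials, it contributes $O(n^{-2})$ to $E\hat\mu-\mu$.

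Apart from the error in reproducing constants, $\lambda_k$ contributes to $E\hat\mu_b-\mu_b$ the amount
$$\sum_j\int_{\mathbb B}\int\Delta_{\alpha^TA_jv}\lambda_k(u)\,\mathcal R_\alpha(\phi W_{j,v})(u)\,du\,dv.$$
Plancherel's theorem and Cauchy–Schwarz now give
$$|E\hat\mu_b-\mu_b|_{\mathbb H}\le C\sum_{k>k_1}\gamma_k\min(1,kh)\mathcal T_k(\alpha)^{1/2}+n^{-1}. \tag{22}$$

By (19),
$$\sum_k\min(1,kh)\mathcal T_k(\alpha)^{1/2}\le\ell^C\delta^{1/2},\qquad \sum_kk^{1/4}\min(1,kh)\mathcal T_k(\alpha)^{1/2}\le\ell^C(M\delta)^{1/4}.$$
When $\delta\ge n^{-3/4}$, Lemma A.6 improves the first sum, taken over $k>k_1$, to $O_\prec\{(\delta/R)^{1/2}\}$. Substituting (17) and $M\le n^{1/16}$ in (22) gives (21).

For the last assertion, note that $k_1>n^{1/2}$, and that commuting $\vartheta_\alpha$ with $\Lambda_k*$ costs $O(\ell/k)$. So (10) and (11) give $\gamma_k\le\ell^C(e^{-\ell}+n^{-1/9})$ for $k_1<k\le n^{3/2}$. Use $\gamma_k\le C$ for larger $k$. Then (22) is at most
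$$\ell^C(e^{-\ell}+n^{-1/9})n^{-1/2}+\ell^Cn^{-3/4}=o(n^{-1/2}).\qquad∎$$

**Lemma A.8:** Let $H$ have bounded first and second derivatives, let $\varphi_n$ vanish off $D_b$, and put $\Xi=\int\varphi_nH(\hat\mu)$. Then $\operatorname{var}\Xi\le C\|\varphi_n\|^2/N$, and this also holds for $\mathbb H$-valued $\varphi_n$. If $\varphi_n$ is real valued, $\varphi_n\to\varphi$ in $L^2$ and $L\to\infty$, then
$$\Xi-E\Xi=\Xi_0+o_P(N^{-1/2}),\qquad \Xi_0=\frac1N\sum_i\frac{\varphi(X_i)H'(\mu_i)}{f(X_i)}(Y_i-\mu_i).$$

**Proof:** Add a point $(x,Y)$, with $Y$ drawn from its conditional law. Then
$$N\partial^+\Xi=\int\varphi_n(x-A_0v)\,L\partial^+H\{\hat\mu(x-A_0v)\}\,dv. \tag{23}$$

The variables $T_j$ and $Y$ have bounded moments of every order. The contribution of the $j$th term of (3) to $L\partial^+\hat\mu$ therefore has $L^4(P)$ norm at most $C\varpi_j^{1/8}$, and it vanishes off a set of $v$ of volume $C2^j$. Minkowski's inequality and the Poincaré inequality give the variance bound. For $\mathbb H$-valued $\varphi_n$, sum over an orthonormal basis.

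As $L\to\infty$, the terms with $j\ge1$ contribute $o(1)$ to (23) in $L^2(dx\,dP)$. The variances of $\Sigma_0$ and $T_0$ are $O(1/L)$, and translation is continuous in $L^2$. Consequently
$$\Sigma_0\to f\Gamma,\qquad T_0\to f\mu\,\Gamma\pi(0),\qquad \hat\mu\to\mu$$
in $dy\,dP$ measure.

Differentiating $\pi(0)^T\Sigma^{-1}T$ at this limit, we find that for each $v$ the term with $j=0$ contributes to $L\partial^+H$ an amount converging in measure to
$$K^*(v)H'\{\mu(x)\}\{Y-\mu(x)\}/f(x),\qquad K^*=\pi(0)^T\Gamma^{-1}\pi K.$$
Here $\int K^*=1$. The fourth moment bound is uniform in $x$, and $\varphi_n(\cdot-A_0v)\to\varphi$ in $L^2$. Hence $N\partial^+(\Xi-\Xi_0)\to0$ in $L^2(dx\,dP)$. Apply the Poincaré inequality to $\Xi-\Xi_0$. ∎

### 7.5 Proof of Theorem 1

We show by induction that, with probability tending to one, $|a-\alpha|\le\delta$ throughout. The model is unchanged by replacing $(\alpha,\eta_0)$ with $(-\alpha,\eta_0(-\cdot))$, and we choose the sign at the first update. The inequality is trivial when $\delta=2$.

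If $a'$ comes from Step 1, then $|a'-\alpha|\prec n^{-2\epsilon}\delta$ by Lemma A.4.

If $a'$ comes from Step 2, then (17) holds and $\delta>n^{-1/2+\tau/4}$. As $\tau\ge100\epsilon$, Lemmas A.7 and A.8 give $|\hat\mu_b-\mu_b|_{\mathbb H}\prec n^{-2\epsilon}\delta$. The population matrix defining $\tilde a$ is $\alpha\alpha^T\sum_z\int_{D_{3b}}|\nabla\mu_{b,z}|^2$. Its nonzero eigenvalue stays away from zero, since $\mu_{b,z}\to\mu_z$ and $\mu_z$ is not constant. So again $|a'-\alpha|\prec n^{-2\epsilon}\delta$.

Step 3 therefore preserves the inequality, and it is executed at most $m$ times.

On reaching Step 4, either $\delta=\ell^{2p+1}/n$, or (17) holds with $\delta\le n^{-1/2+\tau/4}$. In both cases Lemma A.7 gives $|E\hat\mu_b-\mu_b|_{\mathbb H}=o(n^{-1/2})$. With Lemma A.8, this proves the assertion about $\hat\mu_b$, and also gives $|\tilde a-\alpha|\prec n^{-1/2}$.

*Collapsible links.* On $D_{3b}$ we have $\Theta=g(\mu_b)$, so (i) follows. Moreover,
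$$\hat\Theta-\Theta=g'(\mu_b)(\hat\mu_b-\mu_b)+O_\prec(n^{-1}).$$
Lemma A.8, with $H$ the identity and $\varphi_n=K_b*\{\varphi_bg'(\mu_b)\}$, gives (7).

*Other links.* Now $\gamma_k\le\ell^Ck^{-s}$. By Lemma A.4, (4) can be met only when $\gamma_k\ge k^{1/4}n^{-1/2}$, and hence only when $k\prec n^{1-s_*}$. It follows that $\delta$ never falls below $\min(n^{-1+s_*-4\epsilon},n^{-1/2})$. Thus Step 4 is reached from Step 2, and $L\ge n^\epsilon$ for every group in (6).

Let $k_0$ be the least power of 2 that is at least $n^{-2\epsilon}/\delta$. Combining (17), for the modified $r_k$, with $\gamma_k\le\ell^Ck^{-s}$ gives
$$\sum_{k>k_0}\gamma_k\prec n^{9\epsilon}\big(n^{-1/40}\delta^{1/2}+n^{-1/4-s_*/4}\big)\le2n^{-1/4-16\epsilon}. \tag{24}$$

Put $\mu^*=\pi(0)^T(E\Sigma_0)^{-1}ET_0$, which does not depend on $N$. Outside an event of probability $Ce^{-cL}$, we have $g(\hat\mu)=\chi(\Sigma_0)g\{\pi(0)^T\Sigma_0^{-1}T_0\}$. This is a smooth function of $(\Sigma_0,T_0)$ whose derivatives grow at most polynomially. Cumulants of order $r$ of $(\Sigma_0,T_0)$ equal $L^{1-r}$ times bounded quantities free of $N$. Taylor's theorem, with remainder of order $2m$, therefore gives
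$$Eg(\hat\mu)=g(\mu^*)+\sum_{r=1}^{m-1}b_rL^{-r}+O(L^{-m})$$
uniformly on $D_b$, with coefficients $b_r$ free of $N$. The binomial weights in (6) sum to one and annihilate $j,\dots,j^{m-1}$. Hence $E\hat g=g(\mu^*)+O(n^{-2})$.

The function $\mu^*$ has the form (18), with only the term $j=0$ and with $w_{0,v}=K(v)\pi(0)^T(E\Sigma_0)^{-1}\pi(v)$. It reproduces polynomials exactly. Differentiating the matrix inverse gives (20) with the same bound on $\psi$. Lemmas A.5 and A.6 thus hold for these weights as well, and we include their exceptional set in $\mathcal E$.

As in Lemma A.7, $\mu^*-\mu=\sum_{k>k_1}B_k+O(n^{-2})$ on $D_b$, where
$$B_k(y)=\int\Delta_{\alpha^TA_0v}\lambda_k(\alpha^Ty)W_{0,v}(y)\,dv,\qquad \|B_k\|_{L^2(D_b)}\le C\gamma_k.$$
Put $\bar\lambda=\Phi_{k_0}*\lambda$. By (24) and Cauchy–Schwarz,
$$g(\mu^*)-g(\mu)=g'\{\bar\lambda(\alpha^T\cdot)\}\sum_{k>k_1}B_k$$
up to a remainder whose $L^1$ norm is $O_\prec(n^{-1/2-32\epsilon})$.

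The $j$th derivative of $g'(\bar\lambda)$ is $O(k_0^j)$, and $k_1/k_0\ge n^\epsilon$. So $g'(\bar\lambda)$ is uniformly within $O(n^{-2})$ of a bounded function with spectrum in $[-k_1/8,k_1/8]$. Multiplication by that function moves the spectrum of $\Delta\lambda_k$ only into neighboring bands. The bound (22) therefore holds for the displayed term, with $\mathcal T_{k/2}+\mathcal T_k+\mathcal T_{2k}$ in place of $\mathcal T_k$, and so does (21).

We conclude that $|E\hat\Theta-K_b*\{\zeta_1g(\mu)\}|_{\mathbb H}=o(n^{-1/2})$. Finally, apply Lemma A.8 with $H=g$ to each group. For every $j$, the average over groups has the same linear term, and the binomial weights sum to one. This proves (i) and (ii). ∎

### 7.6 Proof of Theorem 2

First, $Q$ is positive definite on $\mathcal S$. Indeed, if (8) vanishes, then varying $z$ gives $\beta=0$. Varying $x$ along the sections of $D$ then gives $d=0$, because $\eta_0$ is not constant.

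Put $d_0=\alpha-(\alpha^T\tilde a)\tilde a$. We know that $|\tilde a-\alpha|\prec n^{-1/2}$ and that the first two derivatives of $\eta_b$ are at most $\ell^C$. By Theorem 1(i), on $D_{4b}$,
$$\Theta_z(x)=\eta_b(\tilde a^Tx)+\{\tilde a^T\nabla\hat\Theta_z(x)\}d_0^Tx+\beta_0^Tz+O_\prec(n^{-1}).$$
Thus $(\hat d-d_0,\hat\beta-\beta_0)$ is the coefficient in (5) for the response $\hat\Theta-\Theta+O_\prec(n^{-1})$.

We compare this regression with its population version, which has direction $\alpha$, regressors $(\eta_b'(\alpha^Tx)\{x-(\alpha^Tx)\alpha\},z)$, and weights
$$w_{b,z}=\zeta_4(K_b*f_z)/\{g'(\mu_{b,z})^2V(\mu_{b,z})\}.$$
Below, integrals include the sum over $z$. Let $S_b$ be the regressors minus their weighted means given $\alpha^Tx$, and put $Q_b=\int S_bS_b^Tw_b$.

After the plane rotation taking $\tilde a$ to $\alpha$, the two sets of weights and regressors differ uniformly by $O_\prec(n^{-1/2})$ on the union of the supports. The centering is also stable. If $\bar r$ and $\bar r'$ are the means of regressors $r$ and $r'$ on a section, under weights $w$ and $w'$, then on that section
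$$(\bar r'-\bar r)\int w=\int(w-w')(\bar r'-r)+\int w'(r'-r).$$
So the means differ by $O_\prec(n^{-1/2})$ in weighted $L^1$ norm, and $\hat Q=Q_b+O_\prec(n^{-1/2})$.

We shall show that $Q_b$ is uniformly positive definite on $\alpha^\perp\times\mathbb R^q$ for small $b$, and that, with $w=\rho f$,
$$Q_b^-\to Q^-,\qquad Q_b^-S_bw_b\to Q^-Sw\quad\text{in }L^2. \tag{25}$$
Granting this, the normal equations and $\hat\alpha-\alpha=\hat d-d_0+O_\prec(n^{-1})$ give
$$\begin{pmatrix}\hat\alpha-\alpha\\ \hat\beta-\beta_0\end{pmatrix}=\int Q_b^-S_bw_b(\hat\Theta-\Theta)+O_\prec(n^{-1}).$$
Now (7) yields (9), since the $o_P(n)$ observations outside the main sample do not affect the limit.

It remains to prove the claims about $Q_b$. The weights $w_b$ are bounded, converge in measure to $w$, and are eventually bounded below on each compact subset of $D$. We need two facts.

*Upper bound.* For $\theta\in\mathcal S$,
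$$\limsup\theta^TQ_b\theta\le\theta^TQ\theta.$$
To see this, put $F(x)=\exp\{c_g\eta_0(\alpha^Tx)\}$. Since $K$ is radial and $d\perp\alpha$, the function $K_b*(F\theta^TS)/(K_b*F)$ has the form $\eta_b'(\alpha^Tx)d^Tx+\beta^Tz-\psi_b(\alpha^Tx)$ on $D_{3b}$. It converges in $L^2$ to $\theta^TS$, while $\theta^TS_b$ has the smallest weighted norm among functions of that form.

*Lower bound.* If $\theta_b\to\theta=(d,\beta)$ in $\alpha^\perp\times\mathbb R^q$ and $\theta_b^TQ_b\theta_b$ is bounded, then $\theta\in\mathcal S$ and
$$\liminf\theta_b^TQ_b\theta_b\ge\theta^TQ\theta.$$
Along a subsequence, $w_b^{1/2}\theta_b^TS_b$ converges weakly to some $w^{1/2}r$. In the sense of distributions,
$$\nabla_\perp r=\eta_0'(\alpha^Tx)d,\qquad r_z-r_{z'}=\beta^T(z-z').$$
If $d\ne0$, test the first identity against a function of $\alpha^Tx$ times a fixed function of the remaining coordinates. This shows that $\eta_0'$ is locally square integrable. The sections of $D$ are connected, so $r$ has the form (8). Hence $\theta\in\mathcal S$ and $\int r^2w\ge\theta^TQ\theta$, with equality only if $r=\theta^TS$. Weak lower semicontinuity of the norm gives the lower bound.

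Applied to unit vectors $\theta_b$, the lower bound gives uniform positive definiteness. For a fixed vector $v$, the point $\theta_b=Q_b^-v$ maximizes $2v^T\theta-\theta^TQ_b\theta$ on $\alpha^\perp\times\mathbb R^q$. By the two bounds, every limit point maximizes $2v^T\theta-\theta^TQ\theta$ on $\mathcal S$. Thus $\theta_b\to Q^-v$, and
$$\theta_b^TQ_b\theta_b=v^T\theta_b\to v^TQ^-v.$$
By the equality case, the weak limit of $w_b^{1/2}\theta_b^TS_b$ is $w^{1/2}v^TQ^-S$. The norms converge as well, so the convergence is strong. This proves (25). ∎

### 7.7 Proof of Theorem 3

Notation in the last two proofs is local. Both use mixtures over random signs, in the manner of Ritov & Bickel (1990) and Robins, et al. (2009). Rescale so that $D$ lies in the unit ball.

*The design.* For $m\ge m_0$, with $m_0$ large, put $\rho_m=2^{-m}$. Cover the set carrying $\nu$ by balls with unit vectors $a_{mi}$ as centers and radii $r_{mi}>0$, where $\sum_ir_{mi}\le\rho_m^{11}$. Omitting subscripts, attach to each ball the numbers
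$$w=r/\rho^2,\qquad \kappa=(r/\rho^7)^{1/2},\qquad t=\rho\kappa,\qquad n=\lceil\rho^4/r\rceil.$$
Then
$$\sum_i\kappa_{mi}^2\le\rho^4,\qquad n\ge\rho^{-7},\qquad nw\le2\rho^2,\qquad 1/\rho\le nt^2\le2/\rho.$$

Let $\tau_{mil}$, $l\in\mathbb Z$, be independent random signs. Let $\xi_{mi}(x)=\tau_{mil}$ when $lw+r\le a_{mi}^Tx<(l+1)w-r$, and let $\xi_{mi}(x)=0$ in the gaps. Take the design on $D$ proportional to
$$f_0=1,\qquad f_1=\exp\Big\{\sum_m\Big[\sum_i\kappa_{mi}\xi_{mi}\Big]_{\rho_m}\Big\},$$
where $[\cdot]_\rho$ denotes clipping to $[-\rho,\rho]$. Almost surely, the inner series converge almost everywhere. After normalization, the design obeys the stated bounds.

*The regression.* Fix $\alpha$ in the covered set. At each level $m$, select the first ball that contains $\alpha$. Let $\omega_m$ be independent Bernoulli$(1/2)$ variables. Put $\tau'_{ml}=\tau_{mil}$ if $\omega_m=1$, and let the $\tau'_{ml}$ be new independent signs otherwise. Define
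$$\eta_0(u)=u+\sum_m\rho_m\tau'_{m,\lfloor u/w_m\rfloor},\qquad \beta_0=-\sum_m\omega_mt_m.$$
For large $m_0$, $\eta_0$ is not constant and $|\mu_z|\le2$.

*Indistinguishability.* Fix $m$. Condition on everything except $\omega_m$ and the signs $\tau_l=\tau_{mil}$ and $\tau_l'=\tau'_{ml}$. We compare $\omega_m=0$ with $\omega_m=1$ for a Poisson sample with covariate intensity $2nf_z/\operatorname{vol}(D)$. With probability tending to one, such a sample supplies $n$ independent observations from the normalized design.

Within $D$, the signs $\tau_l,\tau_l'$ act only on the slab $lw\le\alpha^Tx<(l+1)w$. The slabs are therefore independent under both hypotheses. On one slab, write
$$f_1=\bar f_1\{1+\tau\kappa c(x)\},$$
where $\bar f_1$ is the average over $\tau=\pm1$ and $0\le c\le1$.

Let $B$ consist of the gaps and of the points where $|\sum_{i'\ne i}\kappa_{mi'}\xi_{mi'}|>\rho/2$. Outside $B$, $c=\kappa^{-1}\tanh\kappa=1+O(\rho^4)$. By Chebyshev's inequality, $E\operatorname{vol}(B)=O(\rho^2)$.

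Subtract the known part of the mean, leaving responses $y\sim N(\rho\tau'-\omega_mtz,1)$. As a reference, use the Poisson process with $\bar f_1$ in place of $f_1$ and with standard normal responses. Let $\Lambda=O(\rho^2)$ be its expected count on the slab. Given the signs, the likelihood ratio is $F(\tau\kappa)H(\tau'\rho,\omega_mt)$, where, for some $0\le\Lambda_1\le\Lambda$,
$$F(v)=e^{-v\Lambda_1}\prod_j\{1+vc(x_j)z_j\},\qquad H(v,t)=\prod_j\exp\{(v-tz_j)y_j-(v-tz_j)^2/2\}.$$

The two mixture densities differ by
$$p_1-p_0=E_\tau\big[F(\tau\kappa)\{H(\tau\rho,t)-H(\tau\rho,0)\}\big]+\tfrac14\{F(\kappa)-F(-\kappa)\}\{H(\rho,0)-H(-\rho,0)\}.$$
This vanishes on the empty configuration. On a configuration of $k\ge1$ points, $p_0\ge C^{-k}$ and $|p_1-p_0|\le tC^k\prod_je^{|y_j|}$, because $\kappa\rho=t$. For a single point the leading terms nearly cancel:
$$p_1-p_0=t\big[\{c(x)-1\}zy+O(\rho^2)e^{|y|}\big].$$

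The chi-squared distance on the slab is therefore at most
$$Ct^2\{n\operatorname{vol}(B\cap\text{slab})+\Lambda\rho^4+\Lambda^2\}.$$
Summing over slabs bounds the squared Hellinger distance by $Cnt^2\{\operatorname{vol}(B)+\rho^2\}$, whose expectation is $O(\rho)$.

*Conclusion.* The two values of $\beta_0$ differ by $t_m$. Let $P_m$ be the sampling probability, given all signs and all $\omega$'s, that $|\hat\beta_{n_m}-\beta_0|\ge t_m/2$. The distance bound implies $EP_m\ge1/4$ for large $m$. By Fatou's lemma, $\limsup P_m>0$ with probability at least $1/4$.

The construction is jointly measurable in $\alpha$ and the random variables, and the design does not depend on $\alpha$. By Fubini's theorem, some realization has $\limsup P_m>0$ on a set of $\alpha$ of $\nu$-measure at least $1/4$. Since $n_m^{1/2}t_m\to\infty$, the theorem follows. ∎

### 7.8 Proof of Theorem 4

Put $\Gamma=G''/G'$, and choose $t_0,t_1$ in the interior of $g(I)$ with $\Gamma(t_0)>\Gamma(t_1)$. Consider the pairs $(\eta,\beta)$ with $\eta$ nonconstant and uniformly close to $t_0$, and $\beta$ close to $t_1-t_0$. They form a nonempty open subset of the Banach space $C^s\times\mathbb R$.

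Suppose that $\hat\beta_n$ is root-$n$ consistent at every such pair. This open set is then covered by the relatively closed sets
$$\{(\eta,\beta):P(n^{1/2}|\hat\beta_n-\beta|>j)\le1/4\text{ for all }n\ge j\},\qquad j=1,2,\dots.$$
By Baire's theorem, one of them contains a ball about some $(\eta,\beta)$.

Let $t=n^{-1/2}\log n$ and $k=n\log^3n$. Choose a smooth $\varphi$ supported in $(-1,1)$ with $\sum_l\varphi^2(u-l)=1$. For independent signs $\tau_l$, put
$$\xi(u)=\sum_l\tau_l\varphi(ku-l),\qquad \varrho^2=\frac{2t}{\Gamma(\eta)-\Gamma(\eta+\beta)},$$
$$\tilde\eta=\eta+\varrho\xi-\tfrac12\varrho^2\Gamma(\eta),\qquad \tilde\beta=\beta+t.$$
The perturbation has $C^s$ norm $O(t^{1/2}k^s)$, which tends to zero because $s<1/4$. So all these pairs lie in the ball for large $n$.

The variable $\xi(u)$ is bounded and symmetric, with variance one. Taylor's theorem and the choice of $\varrho$ give
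$$E\,G(\tilde\eta+\tilde\beta z)=G(\eta+\beta z)+O(t^2),\qquad z=0,1. \tag{26}$$

Condition on the covariates, and join two observations when their indices differ by less than $2/k$. The resulting clusters are independent, both under $(\eta,\beta)$ and under the mixture over the signs.

By (26), a cluster of size one contributes $O(t^4)$ to the squared Hellinger distance. In a cluster of size $r$, each response pattern has probability at least $C^{-r}$. Mixing changes this probability by at most $C^rt$, since the term of order $t^{1/2}$ has mean zero. The expected number of clusters of size $r$ is at most $n(Cn/k)^{r-1}$. The squared Hellinger distance between the two laws of the sample is therefore
$$O(nt^4+n^2t^2/k)\to0.$$

However, $\hat\beta_n$ lies within $jn^{-1/2}$ of $\beta$ with probability at least $3/4$ under the first law. It lies within $jn^{-1/2}$ of $\beta+t$ with probability at least $3/4$ under the second. These events are disjoint for large $n$, which is a contradiction. ∎
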